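# A Dimension-Free Rate for Self-Scaling Variable Metric Algorithms on Powers of a Quadratic, and a Factor-$n$ Worst-Case Gap to BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that self-scaling can improve the asymptotic iteration count of a quasi-Newton method by a factor proportional to the number $n$ of variables. Let $f$ be a power, of degree $m>2$, of a positive definite quadratic form. Every member of Oren's self-scaling family, with unit steps and a descent safeguard, converges on $f$ from any point and any positive definite matrix. Unless it terminates, it uses the safeguard only finitely often, and its error ratio tends to that of the one-dimensional secant method. The same ratio holds locally, without a safeguard, at any minimum whose leading term is homogeneous of degree $m$ with positive definite Hessian away from the minimum, provided the initial matrix is close to the inverse of that Hessian. In contrast, we give powers of quadratics and starting points on which unit-step BFGS passes the usual Wolfe tests and needs at least $(m-2)n\ln(1/\varepsilon)$ iterations to reduce the error by a factor $\varepsilon$. Scaling only the first update does not remove this loss.

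**1. Introduction.** We consider the minimization of a function $f$ of $n$ variables, with gradient $g$, by iterations

$$x_{k+1}=x_k-\alpha_kD_kg_k ,\tag{1}$$

where $D_k$ is positive definite and is updated from $p_k=x_{k+1}-x_k$ and $q_k=g_{k+1}-g_k$. A prime denotes transposition. When a single iteration is discussed, the index $k$ is dropped and an asterisk marks the index $k+1$.

The self-scaling algorithms of Oren and Luenberger [12] multiply $D$ by a scalar before each update. Oren [10] showed that with $\alpha=1$ they converge two-step superlinearly on quadratics. His most striking experiment, however, concerned the nonquadratic function $(x'Qx)^2$. As $n$ grew from 6 to 50, his iteration count rose only from 19 to 31, while that of the DFP algorithm rose from 29 to 134.

Later work was less favorable. Shanno and Phua [15] recommended scaling only the first update. Nocedal and Yuan [9] showed that self-scaling BFGS may need a second function evaluation per iteration to converge superlinearly. Al-Baali [1] recovered the guarantees of BFGS by restricting the scale factor. Yet the method remains far superior on some problems. Oren [11] offered an interpretation based on nonlinear transforms of quadratics, and large gains have recently been reported in neural network training [16]. We know of no theorem showing that continued scaling improves the convergence rate of BFGS by an unbounded factor.

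This paper proves such a theorem for the *power functions*

$$f(x)=\frac1m\|x\|_H^m,\qquad \|x\|_H=(x'Hx)^{1/2},\qquad H\succ0,\quad m>2 .\tag{2}$$

For $d\ge1$, let $s_d$ be the root in $(0,1)$ of

$$s^{d(m-2)}+s^{m-1}=1 .\tag{3}$$

Then $s_1$ is the error ratio of the secant method at a root of multiplicity $m-1$ (see [4]), while $1-s_d\sim(\ln d)/((m-2)d)$ as $d\to\infty$. For $m=4$ we have $s_1\approx0.755$ and $s_{50}\approx0.974$. The algorithms considered try the unit step first and never lengthen it. Our results are as follows.

(a) On (2), every safeguarded self-scaling algorithm terminates or has limiting error ratio $s_1$, whatever $n$, $H$, $x_0$ and $D_0$ may be (Theorem 1).

(b) Oren's algorithm with no safeguard has the same ratio at any minimum whose leading term is homogeneous of degree $m$ with positive definite Hessian away from the minimum. Here $x_0$ must be near the minimum and $D_0$ near the inverse of that Hessian (Theorem 2).

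(c) On (2) with $m$ even, unscaled BFGS, DFP and their prescribed convex combinations, with step halving, have upper limiting error ratio at least $s_d$ for almost every $x_0$. Here $d$ is the number of distinct eigenvalues of $D_0H$ (Theorem 3 and Corollary 1).

(d) For each fixed unscaled formula of this class other than DFP, there is an instance of (2) on which every error ratio exceeds $\exp(-1/((m-2)n))$ (Theorem 4). For BFGS this order is sharp among starts with $D_0^{-1}\succ\|x_0\|_H^{m-2}H$, and the lower bound survives initial scaling (Corollary 2).

The closest earlier result is due to Jin, Ren, Ho and Mokhtari [7]. For integers $m\ge4$ they proved that unscaled BFGS has ratio $s_1$ on (2) when $D_0$ is *exactly* the inverse Hessian, in which case the iterates stay on a line. Theorem 3 shows that arbitrarily small changes in $D_0$ destroy this ratio when $n\ge2$. Theorem 1 shows that self-scaling restores it for every $D_0$. Secant-type rates for Broyden's method at certain singular roots go back to Decker and Kelley [3]. Powell [13] studied the slow correction of large eigenvalues by unit-step methods on quadratics. There the effect is transient, whereas in (d) it is permanent.

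**2. The Updating Formulae.** Write $B=D^{-1}$. The family studied in [10] is

$$D^*=\gamma\Big(D-\frac{Dqq'D}{q'Dq}+\theta vv'\Big)+\frac{pp'}{p'q},\qquad v=(q'Dq)^{1/2}\Big(\frac p{p'q}-\frac{Dq}{q'Dq}\Big),\tag{4}$$

$$\gamma=\varphi\,\frac{p'Bp}{p'q}+(1-\varphi)\frac{p'q}{q'Dq},\qquad \theta,\varphi\in[0,1].\tag{5}$$

No inversion is needed in (5), since $Bp=-\alpha g$. Replacing (5) by $\gamma=1$ gives the unscaled convex class, in which $\theta=0$ is DFP and $\theta=1$ is BFGS. If $p'q>0$, then $D^*$ is positive definite, and the standard inverse form of the update (see [5]) is

$$B^*=\frac1\gamma\Big(B-\frac{Bpp'B}{p'Bp}+\psi uu'\Big)+\frac{qq'}{p'q},\qquad u=(p'Bp)^{1/2}\Big(\frac q{p'q}-\frac{Bp}{p'Bp}\Big).\tag{6}$$

Here $\psi=(1-\theta)/[1-\theta+\theta(p'Bp)(q'Dq)/(p'q)^2]$, so $0\le\psi\le1-\theta$.

Every positive definite matrix is a positive multiple of one of the form

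$$M(b,S)=\begin{pmatrix}1&b'\\ b&bb'+S\end{pmatrix},\qquad S\succ0 .$$

Block elimination gives $\det M=\det S$ and

$$\begin{gathered}\operatorname{Tr}M=1+b'b+\operatorname{Tr}S,\qquad \operatorname{Tr}M^{-1}=1+b'S^{-1}b+\operatorname{Tr}S^{-1},\\ (y_0,y)'M^{-1}(y_0,y)=y_0^2+(y-y_0b)'S^{-1}(y-y_0b).\end{gathered}\tag{7}$$

We also need the map that governs successive ratios of secant iterates,

$$T(z)=\frac{1-|z|^{m-2}}{1-z|z|^{m-2}}\quad(-1\le z<1),\qquad T(1)=\frac{m-2}{m-1}.$$

It maps $[-1,1]$ continuously into $[0,1]$. The following fact is essentially known ([4], [7]).

PROPOSITION 1. *The iterates $T^N$ converge to $s_1$ uniformly on $[-1,1]$. The derivative of $T$ at $s_1$ equals $(m-1)s_1-(m-2)/s_1$ and lies in $(-\frac12,0)$.*

*Proof.* For $y>0$, the derivative of $J(y)=y/(\exp y-1)$ lies in $(-\frac12,0)$. Hence

$$\frac d{dy}\ln T(\exp(-y))=\frac{J((m-2)y)-J((m-1)y)}{y}\in(0,\tfrac12).$$

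Thus $T$ maps $[0,1]$ onto $[T(1),1]$, where it is a contraction in the variable $\ln z$. The fixed point equation reduces to (3) with $d=1$. Differentiating $T$ and using (3) gives the stated derivative. ∎

**3. The Basic Algorithms.** The first algorithm is that of [10]. All three stop if $g_k=0$.

*Algorithm 1.* Choose $x_0$ and $D_0\succ0$, and repeat the following for $k=0,1,\dots$.

*Step 1.* Compute $x_{k+1}$ from (1) with $\alpha_k=1$.

*Step 2.* Select any $\theta_k,\varphi_k\in[0,1]$.

*Step 3.* Compute $D_{k+1}$ from (4) and (5).

*Algorithm 2.* Fix $0<\sigma<1/m$. Proceed as in Algorithm 1, but if the unit step violates

$$f(x)-f(x^*)\ge-\sigma g'p ,\tag{8}$$

use any $\alpha\in(0,1)$ that satisfies (8).

*Algorithm 3.* Proceed as in Algorithm 2, with $\gamma=1$.

The algorithms are invariant under the substitution $x\to H^{1/2}x$, $D\to H^{1/2}DH^{1/2}$. In proofs concerning (2) we therefore take $H=I$, so that

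$$g=cx,\qquad c=\|x\|^{m-2}.$$

To describe one iteration, choose orthonormal coordinates whose first axis is $e=p/\|p\|$, and write $B=\ell M(b,S)$. Put

$$\beta=b'b,\quad \chi=b'S^{-1}b,\quad z=1-\frac{\alpha c}{\ell},\quad r=\frac{\|x^*\|}{\|x\|},\quad t=r^{m-2}=\frac{c^*}{c}.$$

Note that $z<1$. From $Bp=-\alpha cx$ we obtain

$$x=-\frac{\|p\|}{1-z}(1,b),\qquad x^*=-\frac{\|p\|}{1-z}(z,b),\qquad r^2=\frac{z^2+\beta}{1+\beta}.\tag{9}$$

Thus $\sqrt\beta$ is the tangent of the angle between the step and the direction to the minimum. The step decreases $f$ exactly when $z>-1$.

PROPOSITION 2. *For the function* (2), *the following hold.*

1. *Condition* (8) *holds if $z\ge m\sigma-1$, and it implies $1+z\ge2\sigma$.*

2. *If $z>-1$, then*

$$B^*=\tilde\ell\,M\big(\mu b,\ \tau[S+\psi(1-\mu)^2bb']\big),\tag{10}$$

*where*

$$\mu=\frac{1-t}{1-tz}\in(0,1],\qquad \tilde\ell=c\,\frac{1-tz}{1-z},\qquad \tau=\frac{\ell}{\gamma\tilde\ell}.$$

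3. *If moreover $\gamma$ is given by* (5), *then $1\le\tau\le1+(1-\mu)^2\chi$.*

*Proof.* For $z>-1$, (9) gives

$$-g'p=c\|x\|^2\,\frac{1-r^2}{1+z}.\tag{11}$$

So the quotient of $f(x)-f(x^*)$ by $-g'p$ is $(1+z)(1-r^m)/(m(1-r^2))$. It lies between $(1+z)/m$ and $(1+z)/2$, which proves part 1.

Next, $q=c(tx^*-x)=\tilde\ell\|p\|(1,\mu b)$. Substitution in (6) gives (10). Part 3 follows from

$$\frac{p'q}{p'Bp}=\frac{\tilde\ell}{\ell},\qquad \frac{q'Dq}{p'q}=\frac{\tilde\ell}{\ell}\,\big[1+(1-\mu)^2\chi\big],\tag{12}$$

where the second equality uses (7). ∎

The function $h(r)=(1-r^{m-2})/(1-r^2)$ extends to a continuous positive function on $[0,1]$. By (9),

$$\mu=\frac{\omega}{t+\omega},\qquad \omega=\frac{1-t}{1-z}=\frac{h(r)(1+z)}{1+\beta}.\tag{13}$$

Hence $\mu$ extends continuously to $(z,\beta)\in[-1,1]\times[0,1]$, and it equals $T(z)$ when $\beta=0$.

**4. Convergence in the Power Case.** Oren's analysis of quadratics rests on the function

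$$\Omega(B)=\operatorname{Tr}(B)\operatorname{Tr}(B^{-1}).$$

We first show that $\Omega$ also decreases on (2), although the Hessian changes at every step. This forces the steps to point at the minimum. We then show that their lengths obey the secant recurrence in the limit.

PROPOSITION 3. *There is $K=K(m,\sigma)>0$ such that every iteration of Algorithm* 2 *on* (2) *satisfies*

$$\Omega(B)-\Omega(B^*)\ge2\mu(1-\mu)\beta\ge K\Big(\frac\beta{1+\beta}\Big)^{m/2}.\tag{14}$$

*Proof.* Let $A_1=1+\beta+\operatorname{Tr}S$ and $A_2=1+\chi+\operatorname{Tr}S^{-1}$, so that $\Omega(B)=A_1A_2$. Let $\eta=2\mu(1-\mu)=1-\mu^2-(1-\mu)^2$. By (7), (10) and $\tau\ge1$,

$$\tilde\ell^{-1}\operatorname{Tr}B^*\le1+\mu^2\beta+\tau\big[\operatorname{Tr}S+(1-\mu)^2\beta\big]\le\tau(A_1-\eta\beta).$$

By the upper bound on $\tau$,

$$\tilde\ell\operatorname{Tr}D^*\le1+\frac{\mu^2\chi+\operatorname{Tr}S^{-1}}{\tau}\le\frac{A_2-\eta\chi}{\tau}.$$

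Multiplying these and using $A_2\ge1$ gives the first inequality. By (13),

$$\mu(1-\mu)\beta=\frac{h(r)(1+z)}{(t+\omega)^2}\cdot\frac{t\beta}{1+\beta}.$$

The first factor is bounded below because $1+z\ge2\sigma$ and $t+\omega$ is bounded. By (9), $t\ge(\beta/(1+\beta))^{(m-2)/2}$. The second inequality follows. ∎

Let $\hat z^*$ be the value that $z^*$ takes if the next step has $\alpha=1$. Since $c^*/\tilde\ell=1-\mu$,

$$\hat z^*=1-(1-\mu)\,\tilde\ell/\ell^* .\tag{15}$$

PROPOSITION 4. *Given $\eta>0$ and $\bar z>0$, there is $\bar\beta=\bar\beta(m,\eta,\bar z)>0$ with the following property. If $|z|\ge\bar z$ and $\beta,\beta^*\le\bar\beta$ in Algorithm* 2, *then $|\hat z^*-T(z)|\le\eta$.*

*Proof.* Regard $b$ and $b^*$ as vectors orthogonal to $e$ and $e^*$, respectively. Then $B^*e=\tilde\ell(e+\mu b)$ and $B^*e^*=\ell^*(e^*+b^*)$. The symmetry of $B^*$ gives

$$\tilde\ell\,(e'e^*+\mu b'e^*)=\ell^*(e'e^*+e'b^*).$$

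By (9), the line through $x^*$ makes the angles $\arctan(\sqrt\beta/|z|)$ and $\arctan\sqrt{\beta^*}$ with the lines through $e$ and $e^*$. Hence $|e'e^*|\to1$ and $\tilde\ell/\ell^*\to1$ uniformly as $\bar\beta\to0$. By (13), also $\mu-T(z)\to0$ uniformly. Now apply (15). ∎

THEOREM 1. *Apply Algorithm* 2 *to* (2), *with any $x_0$, $D_0\succ0$ and parameters $\theta_k,\varphi_k$. Put $\Omega_0=\Omega(H^{1/2}D_0H^{1/2})$.*

1. *Either the minimum is reached in finitely many steps, or $\alpha_k=1$ for all large $k$ and*
$$\lim_{k\to\infty}\|x_{k+1}\|_H/\|x_k\|_H=s_1 .$$

2. *For each $s\in(s_1,1)$ there is a constant $C$, depending only on $m$, $\sigma$ and $s$, such that every iterate satisfies*
$$\|x_k\|_H\le s^{\,k-C\Omega_0}\|x_0\|_H .\tag{16}$$

*Proof.* Suppose the sequence is infinite. By (14), $\beta_k\to0$ and $\Omega(B_k)\le\Omega_0$. We claim that

$$\hat z_{k+1}-T(z_k)\to0 .$$

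It suffices to consider subsequences on which $z_k$ converges. If the limit is nonzero, Proposition 4 applies. If it is zero, then $\mu_k\to1$ and $T(z_k)\to1$. Both $\tilde\ell$ and $\ell^*$ are Rayleigh quotients of $B^*$, so $\tilde\ell/\ell^*\le\Omega_0$, and (15) gives $\hat z_{k+1}\to1$. This proves the claim.

Since $T\ge0>m\sigma-1$, Proposition 2 shows that the unit step is eventually always accepted. By uniform continuity of $T$, we have $z_{k+N}-T^N(z_k)\to0$ for every fixed $N$. Proposition 1 gives $z_k\to s_1$, and (9) gives $r_k\to s_1$. This proves part 1.

For part 2, let $\delta=(s-s_1)/2$. By Proposition 1 and uniform continuity, there are $N$ and $\eta\in(0,1-m\sigma]$ such that every sequence $y_0,\dots,y_N$ in $[-1,1]$ with $|y_{i+1}-T(y_i)|\le\eta$ satisfies $|y_N-s_1|\le\delta$. Put $\bar z=s^{N+1}/2$, and take $\bar\beta\le\min(\bar z^2,\delta^2)$ as in Proposition 4.

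Call an index $j<k$ *oblique* if $\beta_j>\bar\beta$. Call it *fast* if it is not oblique and $|z_j|<\bar z$. Let $N_1$ and $N_2$ be the numbers of oblique and fast indices. By (14), $N_1\le C_1\Omega_0$ with $C_1=C_1(m,\sigma,s)$.

We use the bound $r\le|z|+\sqrt\beta$, which follows from (9). A fast index has $r_j\le s^{N+1}$. If $j\ge N$ and none of $j-N,\dots,j$ is oblique or fast, then Propositions 2 and 4 give $|z_j-s_1|\le\delta$, so $r_j\le s$. This case covers all but at most $N+(N+1)(N_1+N_2)$ indices. Every index has $r_j<1$. Therefore

$$\prod_{j<k}r_j\le s^{(N+1)N_2}\,s^{\,k-N-(N+1)(N_1+N_2)}=s^{\,k-N-(N+1)N_1}.$$

Since $\Omega_0\ge1$, (16) follows. ∎

**5. Convergence with a General Leading Term.** The ratio $s_1$ does not depend on the level sets being ellipsoids. Let $F$ be positively homogeneous of degree $m>2$. Assume that, away from the origin, $F$ is of class $C^3$ and $\nabla^2F\succ0$. Let $f$ be differentiable near the origin, with

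$$\nabla f(x)=\nabla F(x)+O(\|x\|^{m-1+\nu})\quad\text{for some }\nu>0 .\tag{17}$$

An example of such an $F$ is a sum of fourth powers of at least $2n-1$ linear forms in general position.

THEOREM 2. *Under these assumptions there is $\delta>0$ with the following property. If $0<\|x_0\|<\delta$ and $\|\nabla^2F(x_0)D_0-I\|<\delta$, then Algorithm* 1 *is well defined for every choice of the parameters, and $\|x_{k+1}\|/\|x_k\|\to s_1$.*

*Proof.* We use the normalized state $y=x/\|x\|$, $E=\|x\|^{m-2}D$. By homogeneity, the next state and the ratio $\|x^*\|/\|x\|$ are functions of $y,E,\theta,\varphi$ and of two error vectors. These vectors are the values of $\nabla f-\nabla F$ at $x$ and $x^*$, divided by $\|x\|^{m-1}$. The functions are continuously differentiable wherever $E\succ0$, $x^*\ne0$ and $p'q>0$. On compact subsets of this region, an iteration for $f$ therefore differs from one for $F$ by $O(\|x\|^\nu)$. We first study $F$, taking $x=y$ and $D=E$, and writing $G=\nabla^2F(y)$.

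For $0<z<1$, put $E(y,z)=(m-1)(1-z)G^{-1}$. If $E=E(y,z)$, Euler's identity $Gy=(m-1)g$ gives

$$x^*=zy,\qquad Dq=(1-z^{m-1})p .$$

Then $v=0$, $\gamma=(1-z^{m-1})^{-1}$ and $D^*=\gamma D$, for all $\theta$ and $\varphi$. The next state is therefore $(y,E(y,T(z)))$. The exact inverse Hessian corresponds to $z=(m-2)/(m-1)$. By Proposition 1, the states issuing from it converge, uniformly in $y$, to the compact set

$$\mathcal M=\{(y,E(y,s_1)):\|y\|=1\}.$$

By uniform continuity over a fixed number of iterations, the run for $f$ reaches any prescribed neighborhood of $\mathcal M$, with $\|x\|$ as small as we wish, provided $\delta$ is small.

Now write $s=s_1$ and $t=s^{m-2}$. By (3), $t=1-s^{m-1}=1/(1+s)$. For a state near $\mathcal M$ define

$$\Delta=E\nabla F(y)-(1-s)y ,$$

which vanishes on $\mathcal M$. An iteration for $F$ has

$$p=-(1-s)y-\Delta,\qquad x^*=sy-\Delta,\qquad q=-t(g+G\Delta)+O(\|\Delta\|^2).$$

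Thus $Eq=tp+O(\|\Delta\|)$. Formulae (4) and (5) then give $D^*=E/t+O(\|\Delta\|)$, so the normalized state changes by $O(\|\Delta\|)$. Using $D^*q=p$ twice, we obtain

$$D^*g^*=p+D^*g=p-\frac pt-\frac{EG\Delta}{t}+O(\|\Delta\|^2)=-sp-\frac{EG\Delta}t+O(\|\Delta\|^2).$$

Consequently

$$\Delta^*=\frac{D^*g^*-(1-s)x^*}{\|x^*\|}=\frac1s\Big(I-\frac{EG}t\Big)\Delta+O(\|\Delta\|^2).$$

On $\mathcal M$, the matrix multiplying $\Delta$ is $[(m-1)s-(m-2)/s]I$. Its norm is less than $\frac12$ by Proposition 1.

Returning to $f$, we conclude that in a fixed neighborhood of $\mathcal M$, for small $\|x\|$ and uniformly in the parameters,

$$\|\Delta^*\|\le\tfrac12\|\Delta\|+C\|x\|^\nu,$$

$$\|y^*-y\|+\|E^*-E\|+\Big|\frac{\|x^*\|}{\|x\|}-s\Big|\le C(\|\Delta\|+\|x\|^\nu).\tag{18}$$

Shrink the neighborhood and the bound on $\|x\|$ so that $\|x^*\|/\|x\|\le(1+s)/2$. Suppose the run is in this neighborhood at index $N$. As long as it stays there, the sum of the right sides of (18) is at most $C'(\|\Delta_N\|+\|x_N\|^\nu)$. If $x_N$ is small and the state at index $N$ is close enough to $\mathcal M$, induction shows that the run never leaves. The right side of (18) is then summable, which proves the theorem. ∎

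**6. The Unscaled Algorithms.** We return to (2) and consider Algorithm 3. The curvature decreases in all $n$ directions at once, while a single update reduces $\det B$ only by a limited factor. The difficulty is to show that the algorithm cannot ignore most of the directions.

Let $\mathcal K(B,x)$ be the smallest $B$-invariant subspace containing $x$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$, and put $\lambda_{n+1}=0$.

PROPOSITION 5. *Consider a step with $\gamma=1$ and $0<\alpha\le1$.*

1. *If the step decreases $f$, then $B^*\succeq\min(\lambda_n,c)I$.*
2. *If $B\succ cI$, then $0<z<1$, condition* (8) *holds, $x^*\neq0$, and $B^*\succ cI\succ c^*I$.*
3. *If the step decreases $f$ and $B^*-cI$ is nonsingular, then $\mathcal K(B^*,x^*)=\mathcal K(B,x)$.*

*Proof.* For a step that decreases $f$, we have $t<1$ and

$$q=Gp,\qquad G=tcI+(1-t)B/\alpha .\tag{19}$$

This permits the comparison argument used for quadratics in [5] and [14]. The least eigenvalue $\xi$ of $G$ is at least $tc+(1-t)\lambda_n$. Diagonalizing $B$ shows that $B\succeq\eta G$ with $\eta=\min(1,\lambda_n/\xi)$. The matrix $B-Bpp'B/p'Bp$ is monotone in $B$, since its quadratic form at $y$ is the minimum of that of $B$ over the line $y+\mathbb Rp$. Hence, by (6),

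$$B^*\succeq\eta\Big(G-\frac{qq'}{p'q}\Big)+\frac{qq'}{p'q}\succeq\eta G\succeq\min(\xi,\lambda_n)I .$$

This proves part 1. If $B\succ cI$, then $\ell>c$, so $0<z<1$. Part 2 now follows from (9), Proposition 2 and the last display.

For part 3, the space $\mathcal K(B,x)$ contains $p$, $x^*$ and $q$. The range of $B^*-B$ lies in the span of $x$ and $q$. Therefore $\mathcal K(B^*,x^*)\subset\mathcal K(B,x)$. Conversely,

$$(B^*-cI)p=q-cp=-c(1-t)x^* .$$

So $\mathcal K(B^*,x^*)$ contains $p$, and hence $x$ and $q$. It is therefore $B$-invariant, and the two spaces coincide. ∎

For unit steps, put

$$a=g'Dg=p'Bp=-g'p,\qquad \rho=p'q/a=1-tz .$$

PROPOSITION 6. *If $B\succ cI$ and $\gamma=\alpha=1$, then $\operatorname{Tr}B^*\le\operatorname{Tr}B$ and*

$$1-r^{m-1}\le\rho\le\frac{\det B^*}{\det B}\le1-\theta(1-\rho),\tag{20}$$

$$\frac{(1-\rho)^2}{\rho}\le\frac{a^*}{a}\le\frac{(1-\rho)(2-\rho)}{\rho}.\tag{21}$$

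*Proof.* Since $0<z\le r$, we have $1-r^{m-1}\le\rho<1$. In (10), $\tilde\ell=\rho\ell$ and $\tau=1/\rho$. The trace inequality follows from (7) and $\mu^2+(1-\mu)^2\le1$.

The matrix $G$ of (19) commutes with $B$ and satisfies $G\preceq B$. So $\zeta=q'Dq/p'q\le1$, and (12) gives

$$(1-\mu)^2\chi=\zeta/\rho-1\le(1-\rho)/\rho .\tag{22}$$

By (10), $\det B^*/\det B=(1-\psi)\rho+\psi\zeta$. Since $\rho\le\zeta\le1$ and $\psi\le1-\theta$, this proves (20).

Finally, (7), (9), (10) and the identity $t(1-\mu z)=1-\mu$ give

$$\frac{a^*}a=\frac{(1-\rho)^2}{\rho}+(1-\mu)^2\,b'\big[S+\psi(1-\mu)^2bb'\big]^{-1}b .$$

Together with (22), this proves (21). ∎

The next proposition says that an iteration which makes definite progress cannot appreciably reduce the error in directions where $B$ is much too large.

PROPOSITION 7. *Let $B\succ cI$, $\gamma=\alpha=1$ and $r\le\bar r<1$. There is $C=C(m,\bar r)$ such that $\|B^*-B\|\le Cc$ and the following holds. Suppose $\lambda_j-\lambda_{j+1}=\Gamma c$, where $1\le j\le n$ and $\Gamma\ge C$. Let $\Pi$ and $\Pi^*$ be the spectral projectors for the $j$ largest eigenvalues of $B$ and $B^*$. Then*

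$$\|\Pi^*x^*\|\ge(1-C/\Gamma)\|\Pi x\| .\tag{23}$$

*Proof.* By (6),

$$B^*-B=\frac1a\Big[-gg'+\frac{qq'}\rho+\psi\Big(g+\frac q\rho\Big)\Big(g+\frac q\rho\Big)'\Big].$$

By (11), $a\ge c\|x\|^2(1-\bar r^2)/2$, and by (20), $\rho\ge1-\bar r^{m-1}$. Since $x^*=(I-cD)x$, every spectral projector $P$ of $B$ satisfies $\|Px^*\|\le\|Px\|$. Hence $\|Pq\|\le2c\|Px\|$, and

$$\|(B^*-B)P\|\le C_1c\,\|Px\|/\|x\| ,\qquad C_1=C_1(m,\bar r).$$

Taking $P=I$ gives the first assertion.

Since $\lambda_j\ge\Gamma c$, we have $\|\Pi x^*\|\ge(1-1/\Gamma)\|\Pi x\|$. This settles the case $j=n$. Let $j<n$ and $\Gamma\ge4C_1$. By Weyl's inequality $\Pi^*$ is well defined, and the other eigenvalues of $B^*$ are at most $\lambda_j-\Gamma c/2$. The sine theorem of Davis and Kahan [2] bounds $\|(I-\Pi^*)\Pi\|$ by $\|(B^*-B)\Pi\|$ divided by this separation. As the projectors have equal rank,

$$\|\Pi^*-\Pi\|=\|(I-\Pi^*)\Pi\|\le\frac{2C_1\|\Pi x\|}{\Gamma\|x\|}.$$

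Since $\|x^*\|\le\|x\|$, (23) follows. ∎

THEOREM 3. *Apply Algorithm* 3 *to* (2), *with any $\theta_k\in[0,1]$, from a start satisfying*

$$x_0\ne0,\qquad D_0^{-1}\succ\|x_0\|_H^{m-2}H .\tag{24}$$

*Let $d$ be the dimension of the span of the vectors $(D_0H)^ix_0$, $i\ge0$. Then every unit step is accepted, the sequence is infinite, and*

$$\limsup_{k\to\infty}\|x_{k+1}\|_H/\|x_k\|_H\ge s_d .\tag{25}$$

*Proof.* The first two assertions follow from Proposition 5, which also shows that $\mathcal K(B_k,x_k)$ does not depend on $k$. Restricting to this space, we may assume $n=d$. Then $x_k$ has a nonzero component in every eigenspace of $B_k$.

Suppose $r_k\le\bar r<1$ for all large $k$. Then $c_k=O(\bar r^{(m-2)k})$. By Proposition 7, $B_k$ has a limit $B_\infty$, and $\|B_k-B_\infty\|=O(\bar r^{(m-2)k})$.

If $B_\infty$ had rank $j\ge1$, the gap $\lambda_j-\lambda_{j+1}$ would have a positive limit. For large $k$, (23) would give

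$$\|\Pi_{k+1}x_{k+1}\|\ge(1-O(c_k))\|\Pi_kx_k\|>0 .$$

Since $\sum c_k<\infty$, this contradicts $x_k\to0$. Hence $B_\infty=0$ and $\det B_k=O(\bar r^{d(m-2)k})$.

On the other hand, (20) gives $\det B_{k+1}\ge(1-\bar r^{m-1})\det B_k$ for large $k$. Therefore $\bar r^{d(m-2)}\ge1-\bar r^{m-1}$, that is, $\bar r\ge s_d$. ∎

Every positive definite $D_0\prec\nabla^2f(x_0)^{-1}$ satisfies (24), and almost all such matrices have $d=n$. This proves the assertion about [7] in the introduction. For polynomial $f$, condition (24) can be removed.

COROLLARY 1. *Let $m$ be an even integer, let $D_0\succ0$ be arbitrary, and let $d$ be the number of distinct eigenvalues of $D_0H$. In Algorithm* 3, *let the $\theta_k$ be prescribed and let $\alpha_k\in\{1,\frac12,\frac14,\dots\}$. Then, for almost every $x_0$, the sequence is infinite and* (25) *holds.*

*Proof.* Fix $k$ and $\alpha_0,\dots,\alpha_k$. Then $\det(B_{k+1}-c_kI)$ is a rational function of $x_0$. By Proposition 5 it is defined and positive for all small $x_0\neq0$, so it vanishes only on a null set. There are countably many such functions. Also, $\dim\mathcal K(B_0,x_0)=d$ for almost every $x_0$. By part 3 of Proposition 5, for almost every $x_0$ we therefore have $\dim\mathcal K(B_k,x_k)=d$ for all $k$. In particular $x_k\ne0$.

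If $\limsup r_k=1$, there is nothing to prove. Otherwise $c_k$ decreases to zero. Part 1 of Proposition 5 gives, by induction,

$$B_{k+1}\succeq\min(\lambda_n(B_0),c_k)I .$$

So (24) holds at some later index, and Theorem 3 applies from there. ∎

Theorem 3 concerns the slowest steps of a run. We now construct runs in which every step is slow, because each iteration reproduces the preceding one up to an orthogonal transformation and a change of scale. Self-similar runs are a familiar device in low-dimensional BFGS examples (see, for instance, [8]). Here they are obtained in every dimension from Brouwer's theorem. The perturbation that keeps the fixed point off the boundary is modelled on the construction of saturated equilibria in population dynamics [6].

THEOREM 4. *For every $n\ge2$, $m>2$ and $\theta\in(0,1]$, there are $H\succ0$ and $x_0\ne0$ with the following property. Algorithm* 3 *on* (2), *with $D_0=I$ and $\theta_k=\theta$, takes only unit steps and satisfies*

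$$\|x_k\|_H=r^k\|x_0\|_H\quad\text{for all }k,\qquad\text{where}\quad r^{n(m-2)}>\frac{3-\sqrt5}2 .\tag{26}$$

*In particular, it needs at least $(m-2)n\ln(1/\varepsilon)$ iterations to reduce the error by a factor $\varepsilon\in(0,1)$. Every step satisfies the strong Wolfe conditions*

$$f(x)-f(x^*)\ge-g'p/m,\qquad |g^{*\prime}p|\le0.62\,|g'p| .$$

*Proof.* We work with $H=I$ and $\|x\|=c=1$. We seek $B\succ I$, a unit vector $x$ and an orthogonal matrix $U$ such that

$$x^*=rUx,\qquad B^*=tUBU' .\tag{27}$$

*Step 1. Approximate solutions.* Let $0<\eta<1/n$ and $\Lambda=\eta^{-1/2}$. Consider the compact convex set of pairs $(y,w)$ satisfying

$$\Lambda\ge y_1\ge\dots\ge y_n\ge1,\qquad w_i\ge\eta,\qquad \textstyle\sum w_i=1 .$$

To such a pair associate

$$\lambda_i=y_i+(n+1-i)\eta,\qquad B=\operatorname{diag}(\lambda_i),\qquad x=(\sqrt{w_1},\dots,\sqrt{w_n}).$$

Then $B\succ I$ and $\mathcal K(B,x)=\mathbb R^n$. Perform one iteration. By Proposition 5, $\mathcal K(B^*,x^*)=\mathbb R^n$, so $B^*/t$ has simple eigenvalues $\lambda_1^+>\dots>\lambda_n^+>1/t$. The squared components $w_i^+$ of $x^*/r$ along the corresponding unit eigenvectors are positive and sum to one. All these numbers depend continuously on $(y,w)$.

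The map $y_i\mapsto\min(\lambda_i^+,\Lambda)$, $w_i\mapsto(1-n\eta)w_i^++\eta$ takes the set into itself. By Brouwer's theorem it has a fixed point, at which

$$\lambda_i=\min(\lambda_i^+,\Lambda)+(n+1-i)\eta,\qquad w_i=(1-n\eta)w_i^++\eta .\tag{28}$$

Choose one fixed point for each $\eta$, and let $\eta\to0$.

*Step 2. The ratio $r$ stays away from* 1. Suppose that $r\to1$, and hence $t\to1$, along a subsequence. By (28), $\lambda_i\le(1+n\eta)\lambda_i^+$. Thus

$$\det B^*/\det B\ge t^n(1+n\eta)^{-n}\to1 .$$

Since $\theta>0$, (20) gives $\rho\to1$, and then (21) gives $a^*=o(a)$.

By Proposition 6, eventually $\lambda_i^+\le(\operatorname{Tr}B)/t\le2n\Lambda$. So (28) gives $\lambda_i\ge\lambda_i^+/(2n)$, and

$$a=\sum\frac{w_i}{\lambda_i}\le2n\sum\frac{w_i^+}{\lambda_i^+}+n\eta=\frac{2n\,a^*}{tr^2}+n\eta .$$

But $a\ge1/(\Lambda+1)$, so $\eta=o(a)$. This yields $a=o(a)$, a contradiction. Hence $r\le\bar r<1$ for all small $\eta$.

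*Step 3. The matrix $B$ stays bounded.* Otherwise $\lambda_j-\lambda_{j+1}\to\infty$ along a subsequence, for some fixed $j\le n$. By (23) and (28),

$$r^2\sum_{i\le j}w_i^+\ge(1-o(1))\sum_{i\le j}w_i\ge(1-o(1))\sum_{i\le j}w_i^+ .$$

The sums are positive, so $r\to1$, contrary to Step 2.

*Step 4. Passage to the limit.* By Step 3, the truncation at $\Lambda$ in (28) is inactive for small $\eta$. Therefore $\lambda_i-\lambda_i^+\to0$, $w_i-w_i^+\to0$ and $\lambda_n\ge\bar r^{\,2-m}>1$. Let $U$ be the orthogonal matrix of eigenvectors of $B^*$, with signs chosen so that $U'x^*$ is positive. Take a subsequence along which $B$, $x$ and $U$ converge. The limit has $B\succ I$, so the iteration is continuous there and has $0<r<1$. The limit satisfies (27).

*Step 5. The rate.* The iteration commutes with the transformation $(x,B)\mapsto(rUx,\,r^{m-2}UBU')$. Hence (27) gives $x_k=r^kU^kx_0$ for all $k$. It also gives $a^*/a=r^m<1$ and $\det B^*/\det B=t^n$. By (21), $(1-\rho)^2<\rho$, so $\rho>(3-\sqrt5)/2$. By (20), $t^n\ge\rho$. This proves (26), and the iteration count follows from $(3-\sqrt5)/2>\exp(-1)$.

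The first Wolfe condition follows from $z>0$ and the proof of Proposition 2. The second follows from $g^{*\prime}p=(1-\rho)g'p$. Finally, the change of variables of Section 3 turns this run into one with $H=B^{-1}$ and $D_0=I$. ∎

COROLLARY 2. *For BFGS, that is, $\theta=1$, the following hold on* (2).

1. *From every start satisfying* (24), *Algorithm* 3 *has*
$$\limsup_{k\to\infty}\|x_k\|_H^{1/k}\le\exp\Big(-\frac1{2.2\,[n(m-2)+m-1]}\Big).$$
*Thus, for fixed $m$, the worst asymptotic number of iterations per digit over these starts has exact order $n$.*

2. *The matrix $H$ of Theorem* 4 *has condition number $O(n^2)$. On the same problem and from the same start, Algorithm* 2 *reduces the error by a factor $\varepsilon$ in $O(n^3+\ln(1/\varepsilon))$ iterations. The constants depend only on $m$ and $\sigma$.*

3. *If the first update alone is scaled by* (5), *with any fixed $\varphi$, there are still $H$ and $x_0$ for which* (26) *holds with $D_0=I$.*

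*Proof.* For $\theta=1$, (20) gives $\det B^*=\rho\det B$. By (21), each iteration multiplies $a(\det B)^2$ by at most $\rho(1-\rho)(2-\rho)<2/5$. Also

$$a_k\ge\|x_k\|^{2(m-1)}/\operatorname{Tr}B_0,\qquad \det B_k\ge\|x_k\|^{n(m-2)} .$$

Since $2/\ln(5/2)<2.2$, this proves part 1.

For the solution of (27), formulae (6) and (11) give

$$(1-t)\operatorname{Tr}B=\operatorname{Tr}B-\operatorname{Tr}B^*\le\|g\|^2/a\le2/(1-r^2).$$

By part 1, $1/(1-r)=O(n)$, so $\operatorname{Tr}B=O(n^2)$. Since $B\succ I$, its condition number is $O(n^2)$ and $\Omega(B)=O(n^3)$. Part 2 now follows from (16).

For part 3, replace this solution $B=\ell M(b,S)$ by $\ell M(b,\xi S)$ with $\xi\ge1$. The first step is unchanged. By (10), the scaled update gives $\tilde\ell M(\mu b,\tau\xi S)$, where $\tau$ depends continuously on $\xi$. By Proposition 2 and (22), $\tau\xi\le1/\rho$ at $\xi=1$, and $\tau\xi\ge1/\rho$ at $\xi=1/\rho$. So $\tau\xi=1/\rho$ for some $\xi$. For this value the pair $(x_1,B_1)$, and hence the rest of the run, is that of Theorem 4. A change of variables again makes $D_0=I$. ∎

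**7. Conclusion.** On powers of a quadratic form, safeguarded self-scaling reduces the asymptotic cost of an $n$-dimensional problem to that of a one-dimensional one. Unit-step BFGS can need a number of iterations per digit proportional to $n$, with or without initial scaling. This gives a theoretical counterpart to the nearly constant iteration counts in [10]. It also shows that on this class the parameters $\theta$ and $\varphi$, whose effect was left open there, do not influence the limiting ratio. There is no conflict with [9], whose negative result concerns minima with a nonsingular Hessian.

Several questions remain. Theorem 3 and Corollary 1 bound the upper limit of the one-step ratio, while the lower bound on the average rate is proved only for special starts and for $\theta>0$. The lower bounds do not cover line searches that lengthen the unit step, such as the one used for the DFP runs in [10]. The transient $C\Omega_0$ in (16) is not claimed to be sharp, and the parameters may matter there. Finally, we have not treated minima at which the Hessian is singular but nonzero.
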